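# A short convergence proof for the proximal bundle method with approximate subgradient linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's inexact proximal bundle method minimizes a finite convex function over a closed convex set, using an oracle whose accuracy $\epsilon$ is fixed but may be unknown. We give a short, self-contained proof of his theorem that the method is asymptotically $\epsilon$-optimal. The proof covers all the original stepsize rules and needs neither compactness nor the existence of a minimizer. It rests on one inequality for null steps, evaluated at two points. We also show that the method's optimality measure has infimum zero whenever the optimal value is finite. In Lagrangian relaxation of a feasible convex program over a compact set, with locally bounded oracle subgradients, this gives $\epsilon$-optimal primal solutions without dual coercivity or a prescribed minimal stepsize.

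**Key words.** nonsmooth convex optimization, proximal bundle methods, inexact oracles, stepsize control, Lagrangian relaxation

**AMS subject classifications.** 65K05, 90C25

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and let $S\subset\mathbb R^n$ be nonempty, closed and convex. We are concerned with the problem

$$f_*:=\inf\{f(x):x\in S\},\tag{1.1}$$

where $f_*=-\infty$ is allowed. The function is accessible only through an *oracle*. Given $y\in S$, it returns a number $f_y$ and a vector $g_y$ such that

$$\ell_y(\cdot):=f_y+\langle g_y,\cdot-y\rangle\le f(\cdot)+\epsilon_g\quad\text{and}\quad f_y\ge f(y)-\epsilon_f.\tag{1.2}$$

The tolerances $\epsilon_f,\epsilon_g\ge0$ are fixed and need not be known. We put $\epsilon:=\epsilon_f+\epsilon_g$. Such oracles arise when $f$ is a Lagrangian dual function whose subproblems are solved approximately.

Kiwiel [Kiw06] adapted the proximal bundle method of [Kiw90] to this setting by enlarging the stepsize whenever the oracle's errors become visible. His main result [Kiw06, Thm. 3.9] says that the approximate values at the prox centers decrease to a limit no larger than $f_*+\epsilon_g$. Its proof takes eight lemmas, and a further one handles termination and infinite inner loops. It branches according to whether the descent steps are finite in number, whether the stepsizes are bounded, and whether they approach zero.

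We prove the same theorem, for the same algorithm, from one algebraic lemma and one proposition. The simplification comes from the fact that at a null step the new linearization is nearly as high as the center's value at the trial point, and hence also near that point. We use this inequality, (3.2) below, twice.

* *At the prox center*, it turns the safeguard for stepsize reductions into an inequality with the optimality measure as a factor on both sides. Cancelling this factor shows that small stepsizes are never reduced. Vanishing stepsizes therefore need no analysis.
* *At the next trial point*, it gives $v_{k+1}<\kappa v_k+o(1)$ for the predicted descents along an infinite run of null steps, where $\kappa<1$. This replaces the estimation of model errors in [Kiw06, Lem. 3.3].

We also count stepsize corrections as iterations and bound all trial points by a single induction. Termination and infinite inner loops then require no separate argument.

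The other ingredients are known. Aggregate linearizations and the monotonicity estimate (2.11) are classical; see [Kiw90], [CoL93], [HUL93, Chap. XV]. The upper bound on the stepsizes, the estimate $|d^k|^2=O(t_k)$, the inequality to which we apply the cancellation, and the distance argument in Theorem 3.2 are adapted from Lemmas 3.2, 3.4, 3.5 and 3.7 of [Kiw06], respectively. All of them are proved below.

Among later analyses of inexact methods, the closest are [Kiw07] and the general theory of de Oliveira, Sagastizábal and Lemaréchal [OSL14]. To our knowledge, these prescribe a positive lower bound for the stepsizes at null steps, whereas here such a bound must be derived. The complexity analyses [DiG23], [LiZ26], [LZh26] assume exact oracles. Evaluating the newest cut at the next trial point is a familiar device, found in [Kiw06, (3.6)] and [LiZ26, Lem. 3]. There it bounds the model error; we apply it directly to the predicted descent.

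Section 2 states the method and its algebraic properties, and section 3 proves the theorem. Sections 4 and 5, which the proof does not need, treat modifications and primal recovery.

## 2. The inexact proximal bundle method

By (1.2), $\langle g_y,e\rangle\le f(y+e)-f(y)+\epsilon$ for every unit vector $e$. Since $f$ is continuous,

$$g_y\text{ is bounded as }y\text{ ranges over any bounded subset of }S.\tag{2.1}$$

Iteration $k$ starts with a *prox center* $x^k\in S$, its value $c_k:=f_{x^k}$, a *stepsize* $t_k>0$, and a finite *bundle* $B_k$ of oracle linearizations. Their maximum is the *model* $m_k$. The *trial point*, *direction* and *aggregate subgradient* are

$$y^k:=\arg\min_{u\in S}\Big\{m_k(u)+\tfrac1{2t_k}|u-x^k|^2\Big\},\qquad d^k:=y^k-x^k,\qquad p^k:=-d^k/t_k.\tag{2.2}$$

The optimality condition for (2.2) provides a convex combination $\bar\ell_k$ of members of $B_k$ such that

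$$\bar\ell_k(y^k)=m_k(y^k)\quad\text{and}\quad\langle\nabla\bar\ell_k-p^k,u-y^k\rangle\ge0\quad\text{for all }u\in S.\tag{2.3}$$

Members with positive weight in $\bar\ell_k$ are called *active*. We define the *predicted descent* $v_k$, the *linearization error* $\alpha_k$, their mean $w_k$, and the *optimality measure* $V_k$ by

$$\begin{aligned}v_k&:=c_k-m_k(y^k),&\alpha_k&:=v_k-t_k|p^k|^2,\\ w_k&:=v_k-\tfrac12t_k|p^k|^2=\alpha_k+\tfrac12t_k|p^k|^2,\qquad&V_k&:=\max\{|p^k|,\alpha_k\}.\end{aligned}\tag{2.4}$$

**Algorithm 2.1** ([Kiw06]).

**Step 0** (initialization). Choose $x^1\in S$, $\kappa\in(0,1)$ and $0<t_1\le T_1$. Call the oracle at $x^1$ and set $B_1:=\{\ell_{x^1}\}$, $k:=1$. A *flag* is initially down.

**Step 1** (subproblem). Compute $y^k$, $\bar\ell_k$ and the quantities (2.4).

**Step 2** (stopping test). If $V_k=0$, stop.

**Step 3** (correction). If $w_k<0$, set $t_{k+1}:=10t_k$ and $T_{k+1}:=\max\{T_k,t_{k+1}\}$, raise the flag, keep the center, its value and the bundle, and go to Step 6.

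**Step 4** (oracle call). Call the oracle at $y^k$ and set $T_{k+1}:=T_k$. From the linearizations generated so far, choose $B_{k+1}$ containing $\ell_{y^k}$ and the active members of $B_k$.

**Step 5** (descent or null step). If

$$f_{y^k}\le c_k-\kappa v_k,\tag{2.5}$$

make a *descent step*: set $x^{k+1}:=y^k$, $c_{k+1}:=f_{y^k}$, lower the flag, and choose $t_{k+1}\in[t_k,T_k]$. Otherwise make a *null step*: keep the center and its value, and set $t_{k+1}:=t_k$. At a null step one may instead choose any $t_{k+1}\in[t_k/10,t_k]$, provided that the flag is down and the following *safeguard* holds:

$$c_k-\ell_{y^k}(x^k)\ge V_k.\tag{2.6}$$

**Step 6** (loop). Replace $k$ by $k+1$ and return to Step 1.

*Remark* 2.2. This is Algorithm 2.1 of [Kiw06], with $c_k$, $m_k$, $y^k$ and the flag standing for $f_x^k$, $\check f_k$, $y^{k+1}$ and $i_t^k\neq0$. The correction test there, $v_k<-\alpha_k$, is the same as $w_k<0$. Our counter also advances at corrections, which merely repeats some terms of $\{x^k\}$ and $\{c_k\}$. An infinite inner loop in [Kiw06] becomes an infinite run whose center is eventually fixed.

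At descent and null steps we have $w_k\ge0$, so (2.4) gives

$$v_k\ge\max\{\alpha_k,\ w_k,\ \tfrac12t_k|p^k|^2\}\ge0.\tag{2.7}$$

Hence $\{c_k\}$ is nonincreasing. Let $c_\infty:=\inf_kc_k$.

**Lemma 2.3.** (i) *For all $u\in S$,*

$$a_k(u):=c_k-\alpha_k+\langle p^k,u-x^k\rangle\le\bar\ell_k(u)\le f(u)+\epsilon_g.\tag{2.8}$$

*Moreover, $\alpha_k\ge-\epsilon$. At a correction, $\alpha_k<0$ and $t_k|p^k|^2<2\epsilon$.*

(ii) *We have*

$$w_k\le\tfrac12t_k|g_{x^k}|^2\quad\text{if $k=1$ or iteration $k-1$ is a descent step,}\tag{2.9}$$

$$w_{k+1}\le10\epsilon\quad\text{if iteration $k$ is a correction,}\tag{2.10}$$

$$w_{k+1}\le w_k-\tfrac1{2t_k}|y^{k+1}-y^k|^2\quad\text{if iteration $k$ is a null step.}\tag{2.11}$$

*Proof.* (i) By (2.2) and (2.4), $a_k(u)=m_k(y^k)+\langle p^k,u-y^k\rangle$, so (2.8) follows from (2.3) and (1.2). Taking $u=x^k$ gives $c_k-\alpha_k\le f(x^k)+\epsilon_g\le c_k+\epsilon$. At a correction, $0\le\frac12t_k|p^k|^2<-\alpha_k\le\epsilon$.

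(ii) Suppose that $m_j\ge c_j-\beta+\langle q,\cdot-x^j\rangle$ on $S$ and that $s\ge t_j$. Evaluating at $y^j$ and completing the square, we get

$$w_j\le\beta-\langle q,d^j\rangle-\tfrac1{2s}|d^j|^2=\beta+\tfrac s2|q|^2-\tfrac1{2s}|d^j+sq|^2.\tag{2.12}$$

For (2.9) we have $\ell_{x^k}\in B_k$, so take $j=k$ and $(\beta,q,s)=(0,g_{x^k},t_k)$. In the other two cases the center is unchanged and the active members are kept, so $m_{k+1}\ge\bar\ell_k\ge a_k$ on $S$. Take $j=k+1$ and $(\beta,q)=(\alpha_k,p^k)$. At a correction, $s=10t_k$ gives $w_{k+1}\le\alpha_k+5t_k|p^k|^2\le10\epsilon$ by (i). At a null step, $s=t_k$ gives (2.11), because $d^{k+1}+t_kp^k=y^{k+1}-y^k$. ∎

## 3. Convergence

The results of this section apply to every run of Algorithm 2.1, finite or infinite.

**Proposition 3.1.** *If $\{x^k\}$ is bounded and $c_\infty>-\infty$, then $\inf_kV_k=0$.*

*Proof.* Suppose that $V_k\ge\delta>0$ for all $k$. In particular, the run is infinite.

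(a) *The stepsizes are bounded above.* At a correction, Lemma 2.3(i) gives $|p^k|=V_k\ge\delta$, and hence $t_k<2\epsilon/\delta^2$. Only corrections change $T_k$, so $t_k\le T_k\le T:=\max\{T_1,20\epsilon/\delta^2\}$ for all $k$.

(b) *The trial points are bounded.* By (2.1), $W:=\max\{10\epsilon,\frac12T\sup_k|g_{x^k}|^2\}$ is finite. Induction with (2.9)–(2.11) gives $w_k\le W$ for all $k$. Therefore

$$|d^k|^2=2t_k(w_k-\alpha_k)\le Ct_k,\qquad C:=2(W+\epsilon).\tag{3.1}$$

Thus $\{y^k\}$ is bounded, and by (2.1) some $G$ bounds the norms of all subgradients returned by the oracle. At a null step (2.5) fails, so

$$c_k-\ell_{y^k}(u)<\kappa v_k+G|u-y^k|\quad\text{for all }u.\tag{3.2}$$

(c) *The stepsizes are bounded away from zero.* If $t_{k+1}<t_k$, then iteration $k$ is a null step satisfying (2.6). Use (3.2) at $u=x^k$, together with $v_k=\alpha_k+|d^k||p^k|\le(1+|d^k|)V_k$ and $|d^k|=t_k|p^k|\le t_kV_k$, to obtain

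$$V_k<\kappa v_k+G|d^k|\le\big[\kappa(1+|d^k|)+Gt_k\big]V_k.$$

Cancelling $V_k$ and using (3.1) gives $1-\kappa<\sqrt{Ct_k}+Gt_k$. So only stepsizes above some fixed $\tau_0>0$ can be reduced, and $t_k\ge\tau:=\min\{t_1,\tau_0/10\}$ for all $k$.

(d) *Eventually all steps are null.* By (2.7), at every descent or null step we have $v_k\ge\nu:=\min\{\delta,\frac12\tau\delta^2\}$. Each descent step thus lowers $c_k$ by at least $\kappa\nu$, so there are finitely many. Once they have ceased, any correction raises the flag permanently. From then on the stepsize never decreases, and each correction multiplies it by 10. By (a), there are finitely many corrections as well.

(e) *Null steps cannot continue forever.* For large $k$, (d) shows that (2.11) holds and $w_k\ge0$. Summing (2.11) and using $t_k\le T$ gives $y^{k+1}-y^k\to0$. Since $m_{k+1}\ge\ell_{y^k}$, inequality (3.2) at $u=y^{k+1}$ yields

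$$v_{k+1}<\kappa v_k+G|y^{k+1}-y^k|\le v_k-(1-\kappa)\nu+o(1).$$

Hence $v_k\to-\infty$, which contradicts $v_k\ge\nu$. ∎

We can now prove Kiwiel's theorem.

**Theorem 3.2.** *Under the assumptions of section 1, every run of Algorithm 2.1 satisfies $c_k\downarrow c_\infty\le f_*+\epsilon_g$. If the run is finite, its last center satisfies $f(x^k)\le f_*+\epsilon$. If it is infinite, then $\limsup_kf(x^k)\le f_*+\epsilon$, and every cluster point $x^*$ of $\{x^k\}$ lies in $S$ and satisfies $f(x^*)\le f_*+\epsilon$.*

*Proof.* Suppose that $c_\infty>f_*+\epsilon_g$. Choose $z\in S$ and $\gamma>0$ with $c_\infty\ge f(z)+\epsilon_g+\gamma$. By (2.8),

$$\gamma\le\alpha_k+\langle p^k,x^k-z\rangle\quad\text{for all }k.\tag{3.3}$$

Expanding $y^k=x^k-t_kp^k$ gives

$$|y^k-z|^2=|x^k-z|^2+2t_k\big[w_k-\alpha_k-\langle p^k,x^k-z\rangle\big].\tag{3.4}$$

Since $c_\infty>-\infty$, (2.5) shows that only finitely many descent steps have $v_k>\gamma$. At the others $w_k\le v_k\le\gamma$, so $|x^{k+1}-z|\le|x^k-z|$ by (3.3) and (3.4). Hence $R:=\sup_k|x^k-z|$ is finite. Now (3.3) gives $V_k\ge\gamma/(1+R)$ for all $k$, contrary to Proposition 3.1.

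The remaining assertions follow from $f(x^k)\le c_k+\epsilon_f$, the closedness of $S$, and the lower semicontinuity of $f$. ∎

## 4. Modifications

### 4.1. Weaker assumptions and aggregation

The values of $f$ outside $S$ were used only to derive (2.1). The results therefore hold if $f$ is finite, convex and lower semicontinuous on $S$, the inequalities (1.2) hold on $S$, and (2.1) is assumed. This is the setting of [Kiw06, Rem. 3.10(i)].

The polyhedral form of the model was not used either. Let $m_1=\ell_{x^1}$, and let each $m_k$ be a closed convex function that has an affine minorant $\bar\ell_k$ satisfying (2.3). Corrections still leave the model unchanged. The proofs then need only that, after each oracle call,

$$\max\{\bar\ell_k,\ell_{y^k}\}\le m_{k+1}\le f+\epsilon_g\quad\text{on }S,$$

where $\bar\ell_k$ may be omitted after a descent step. This covers the aggregated models of [Kiw06, section 4.1].

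### 4.2. Stopping criteria

The boundedness assumption of Proposition 3.1 can be removed, even for the larger measure

$$U_k:=\max\{V_k,\ \alpha_k+\langle p^k,x^k\rangle\}.$$

The second term is taken from [Kiw06, (5.6)].

**Proposition 4.1.** *If $f_*>-\infty$, then $\inf_kU_k=0$.*

*Proof.* Suppose that $U_k\ge\delta>0$ for all $k$. Since $c_\infty\ge f_*-\epsilon_f$, the sum of the $v_k$ over descent steps is finite by (2.5). At all but finitely many descent steps we thus have $\alpha_k\le w_k\le v_k<\delta$, which leaves two possibilities.

If $|p^k|\ge\delta$, then (2.7) gives $v_k\ge\frac12|d^k||p^k|$, so $|d^k|\le2v_k/\delta$. If $\alpha_k+\langle p^k,x^k\rangle\ge\delta$, then the identity (3.4) with $z=0$ gives $|x^{k+1}|\le|x^k|$.

In both cases $|x^{k+1}|\le|x^k|+2v_k/\delta$, so $\{x^k\}$ is bounded. As $U_k\le(1+|x^k|)V_k$, Proposition 3.1 gives a contradiction. ∎

So if $f_*>-\infty$, the test $V_k\le\epsilon_{\rm opt}$ is eventually met for every $\epsilon_{\rm opt}>0$. In [Kiw06, Lem. 3.11] this was shown under the additional assumption that the subgradients or the centers are bounded.

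## 5. Lagrangian relaxation

Let $Z$ be a nonempty compact convex set, and let $\psi_0$ and the components of $\psi=(\psi_1,\dots,\psi_n)$ be finite, concave and upper semicontinuous on $Z$. The dual of the program

$$\psi_0^{\max}:=\sup\{\psi_0(z):\psi(z)\ge0,\ z\in Z\}\tag{5.1}$$

is (1.1) with $S=\mathbb R^n_+$ and $f(y)=\max_{z\in Z}\{\psi_0(z)+\langle y,\psi(z)\rangle\}$.

Suppose that the oracle finds an $\epsilon$-maximizer $z(y)\in Z$ and returns $\ell_y=\psi_0(z(y))+\langle\cdot,\psi(z(y))\rangle$. Suppose also that $\psi(z(\cdot))$ is bounded on bounded subsets of $S$. The weaker assumptions on $f$ and the oracle in section 4.1 then hold with $\epsilon_f=\epsilon$ and $\epsilon_g=0$.

We run Algorithm 2.1 with its original bundles. Let $\tilde z^k\in Z$ be the convex combination of the points $z(y)$ formed with the weights of $\bar\ell_k$. If (5.1) is feasible, then $f_*\ge\psi_0^{\max}>-\infty$ by weak duality. Proposition 4.1 then provides indices $k_i$, possibly repeated, with $U_{k_i}\to0$.

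**Theorem 5.1.** *Under the assumptions of this section, let (5.1) be feasible and let $U_{k_i}\to0$. Then $\{\tilde z^{k_i}\}$ has cluster points. Each cluster point $\tilde z$ is feasible in (5.1) and satisfies $\psi_0(\tilde z)\ge\psi_0^{\max}-\epsilon$.*

*Proof.* By (2.8) and concavity, $a_k(u)\le\psi_0(\tilde z^k)+\langle u,\psi(\tilde z^k)\rangle$ for all $u\ge0$. Letting $u$ tend to infinity along the $j$th axis gives $\psi_j(\tilde z^k)\ge p_j^k\ge-U_k$. Taking $u=0$ gives

$$\psi_0(\tilde z^k)\ge c_k-U_k\ge f_*-\epsilon-U_k\ge\psi_0^{\max}-\epsilon-U_k.$$

The conclusion follows from the compactness of $Z$ and upper semicontinuity. ∎

The recovery scheme and these two bounds are those of [Kiw06, section 5]. The convergence results there assume either a coercive dual objective (Theorem 5.2) or a prescribed minimal stepsize (Theorem 5.4). Proposition 4.1 makes both assumptions unnecessary.
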